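# Direct Routes with Unbounded Reach: A Quasi-Polynomial Approximation Scheme for the $k$-Step-Central Shortest Path Problem on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-step-central shortest path problem of Phosavanh and Matsypura asks for a shortest path with as many other vertices as possible within $k$ steps. Their exact algorithm takes time exponential in $k$ and does not allow edge weights. We give a deterministic quasi-polynomial-time approximation scheme for planar graphs and, more generally, for graphs excluding a fixed minor. The reach $k$ is part of the input and is not enlarged, and the route returned is exactly shortest. Vertex populations and positive edge lengths may be arbitrary. On unweighted $n$-vertex graphs excluding a fixed minor, a $(1-\varepsilon)$-approximation takes time $n^{O(\varepsilon^{-6}\log^5(2k/\varepsilon))}$, so the exponent is polylogarithmic rather than linear in $k$. On general unweighted graphs, with $k$ part of the input, we show that approximation within any constant factor is NP-hard. However, if the reach may be enlarged by a factor $1+\varepsilon$, the optimal closed coverage can be matched on every unweighted graph in time $n^{O(1/\varepsilon)}$. This gives a polynomial-time approximation scheme for the closeness-central (minimum eccentricity) shortest path problem on unweighted graphs, improving on the known factor of 2.

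## 1 Introduction

### 1.1 Motivation

A transit line should be direct, and many people should be able to walk to it. Phosavanh and Matsypura (2026) capture both requirements in one model: among all shortest paths of a street network, choose one with the most vertices within $k$ steps. Their experiments suggest that increasing $k$, for instance through better walking and cycling infrastructure, can do more for coverage than lengthening the line.

This makes large $k$ the interesting regime, but their algorithm takes $O(m|V|^{2k+4})$ time on a graph of diameter $m$. It also requires all edges to have the same length, and they prove that edge weights make the problem NP-hard. They close with two directions for research: weighted models that reflect population and terrain, and approximation algorithms for the closeness-central shortest path.

We address both. Our main question is whether the structure of a street network helps when the reach and the weights are unrestricted. We work with graphs that exclude a fixed minor. These include planar networks and networks with a bounded number of overpasses.

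### 1.2 Related literature and problem complexity

The trade-off between the length of a path and the demand it covers goes back to Current, ReVelle and Cohon (1985). Matsypura et al. (2023) and Phosavanh and Matsypura (2025) gave polynomial algorithms for the most central shortest path of an unweighted graph when $k=1$.

Dragan and Leitert (2017) studied the smallest $k$ for which some shortest path is within distance $k$ of every vertex. This *minimum eccentricity shortest path* problem is the closeness-central shortest path problem under another name. They solved it in time $n^{O(k)}$, proved it W[2]-hard with parameter $k$, and proved it NP-hard on planar bipartite graphs of maximum degree 3. Hence maximising closed $k$-step coverage is NP-hard on planar graphs when $k$ is part of the input. They also gave a 2-approximation, which to our knowledge is the best polynomial-time ratio known for general graphs. Birmelé, de Montgolfier and Planche (2016) obtained ratio 3 in linear time. Bhyravarapu et al. (2023) obtained ratio $1+\varepsilon$ in time exponential in the feedback vertex set number.

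Maximising closed coverage is a special case of submodular orienteering. That problem has an $O(\log n)$-approximation, first obtained in quasi-polynomial time (Chekuri and Pál, 2005) and recently in polynomial time (Belgi and Nutov, 2026). We know of no better ratio for our problem with unrestricted $k$, even on planar graphs and in quasi-polynomial time. Couëtoux, Nakache and Vaxès (2017) ruled out constant ratios for collecting labels along a path in an acyclic digraph, and our hardness proof starts from their result.

Our algorithm draws on several known ideas.

- Recursively guessing intermediate vertices of a path is the method of Chekuri and Pál (2005).
- Giving up a small part of the optimum at each level of a separator recursion follows Adamaszek and Wiese (2013).
- Separators of Voronoi diagrams in planar graphs were used by Marx and Pilipczuk (2015). Pilipczuk, van Leeuwen and Wiese (2018) used them in quasi-polynomial schemes for packing and covering, where the chosen objects need not form a path.
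- Our counting lemma uses random sampling in the style of Clarkson and Shor (1989). Related constructions of minors from balls appear in Bousquet et al. (2021) and Browne and Chang (2026).

### 1.3 Our contributions and structure of the paper

Section 2 defines a weighted version of the problem. Sections 3 and 4 prove our main result, Theorem 1: on $K_h$-minor-free graphs, this version has a $(1-\varepsilon)$-approximation in time $n^{O(h^6\varepsilon^{-6}\log^5 n)}$ times a polynomial in the input size.

The obstacle is that a single commuter may be within reach of many different stretches of the route, so the stretches cannot be optimised separately. We show that, in a minor-free graph, heavy overlap has only one cause: some stretch can be rerouted to reach a large population on its own. We make such reroutings and charge their cost to that population. The overlap that remains is small enough for a separator argument.

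Section 5 replaces $\log n$ in the exponent by $\log(2k/\varepsilon)$ for unweighted minor-free graphs. Section 6 shows that constant-factor approximation is NP-hard on general graphs. Section 7 gives the polynomial-time approximation scheme for the closeness-central shortest path on unweighted graphs. Section 8 concludes.

## 2 Problem definition and notation

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices, $0<\varepsilon<1$, and logarithms are binary. We identify a path with its vertex set when convenient.

For $X\subseteq V$, let $\mathcal N_k[X]$ be the set of vertices at most $k$ steps from $X$. The closed and open $k$-step reach centralities of a path $P$ are $C_k[P]=|\mathcal N_k[P]|$ and $C_k(P)=|\mathcal N_k[P]\setminus P|$. With $\mathcal{SP}(G)$ denoting the set of shortest paths of $G$, the problems of Phosavanh and Matsypura (2026) are

$$\max\{C_k(P):P\in\mathcal{SP}(G)\}, \tag{1}$$

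$$\max\{C_k[P]:P\in\mathcal{SP}(G)\}. \tag{2}$$

We treat a common generalisation, whose input consists of the following.

- Each edge has a positive *walking length* in each direction. We write $d(u,v)$ for the walking distance from $u$ to $v$, and $d(u,X)=\min_{v\in X}d(u,v)$.
- An acyclic digraph $D$ is obtained by orienting some of the edges of $G$. It contains a directed path from a given vertex $s$ to a given vertex $t\ne s$.
- There is a finite set $\mathcal C$ of *commuters*. Commuter $c$ has a home $x_c\in V$, a weight $w_c\ge0$ and a reach $r_c\ge0$. Its *ball* is $B_c=\{v:d(x_c,v)\le r_c\}$.

For $U\subseteq\mathcal C$, write $w(U)=\sum_{c\in U}w_c$. A vertex set $X$ *reaches* $c$ if it meets $B_c$. It *serves* $c$ if it reaches $c$ and $x_c\notin X$. Our problem is

$$\max\{\,w(\{c\in\mathcal C:P\text{ serves }c\}) : P\text{ is a directed } s\text{–}t\text{ path in }D\,\}. \tag{3}$$

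To recover Problem (1), place a commuter of weight 1 and reach $k$ at each vertex, and let all walking lengths be 1. Given any positive *route lengths* on the edges, let $D$ consist of the arcs that lie on shortest routes from $s$. Then $D$ is acyclic and its $s$–$t$ paths are exactly the shortest $s$–$t$ routes. We try all pairs $s,t$ and evaluate one-vertex paths directly. Route lengths need not be related to walking lengths, so this includes the edge-weighted version of Problem (1).

To count commuters who live on the route, as in Problem (2), attach a new leaf to each vertex by an edge of length 1. Move every home to its leaf and increase every reach by 1, keeping $s$ and $t$ among the original vertices. This doubles $n$ and creates no new $K_h$ minor for $h\ge3$.

In Sections 3–5, $G$ has no $K_h$ minor, where $h\ge3$. We use two classical results.

**Fact 1** (Kostochka, 1984; Thomason, 1984). *There is a number $\gamma=O(h\sqrt{\log h})$ such that every simple $K_h$-minor-free graph on $m$ vertices has at most $\gamma m$ edges.*

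**Fact 2** (Alon, Seymour and Thomas, 1990). *Every $K_h$-minor-free graph on $m$ vertices has a set of at most $h^{3/2}\sqrt m$ vertices whose deletion leaves components with at most $m/2$ vertices each.*

## 3 The structure of partly specified routes

Write $u\preceq v$ if $D$ has a directed path from $u$ to $v$, and $u\prec v$ if also $u\neq v$. For all $u\preceq v$, fix one such path $Q(u,v)$, choosing the single arc whenever $(u,v)$ is an arc.

A *chain* is a nonempty sequence of pairs $(a_1,b_1),\dots,(a_m,b_m)$ with

$$a_1\prec b_1\preceq a_2\prec b_2\preceq\dots\preceq a_m\prec b_m .$$

Its pairs are the ends of stretches of the route that are still to be chosen. Every nonempty subsequence of a chain is a chain. The *lens* of a pair $a\prec b$ is

$$Z(a,b)=\{v:a\preceq v\prec b\}.$$

Every directed $a$–$b$ path lies in $Z(a,b)\cup\{b\}$. We abbreviate $Z(a_j,b_j)$ to $Z_j$.

**Lemma 1.** *The lenses of a chain are pairwise disjoint. If $z\in Z_j$, then $Q(a_j,z)\subseteq Z_j$. In particular, every lens is connected in $G$.*

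*Proof.* If $v\in Z_i\cap Z_j$ with $i<j$, then $v\prec b_i\preceq a_j\preceq v$, contradicting acyclicity. Every vertex $v$ of $Q(a_j,z)$ satisfies $a_j\preceq v\preceq z\prec b_j$. ∎

A lens can reach many more commuters than any one path in it, and a commuter can be reached by many lenses. The next lemma shows that if single paths reach little weight, then so does the average lens.

**Lemma 2.** *Consider a chain of $m$ pairs, a set $A$ of commuters and a number $\eta>0$. Suppose that*

1. *no vertex $a_j$ reaches a commuter of $A$;*
2. *for every $j$ and every $z\in Z_j$, the commuters of $A$ reached by $Q(a_j,z)$ weigh at most $\eta$.*

*Let $y_j$ be the weight of the commuters of $A$ reached by $Z_j$. Then*

$$\sum_{j=1}^m y_j\le\gamma\,\bigl(2w(A)+4\eta m\bigr).$$

*Proof.* Discard the commuters of $A$ reached by no lens. Call $(c,j)$ an *incidence* if $c\in A$ and $Z_j$ reaches $c$. For each incidence choose $z\in Z_j\cap B_c$, and let $Q_{cj}$ be the initial part of $Q(a_j,z)$ up to its first vertex in $B_c$. Denote that vertex by $z_{cj}$. By condition 1, $z_{cj}\ne a_j$. By condition 2, the commuters of $A$ reached by $Q_{cj}$ weigh at most $\eta$, and in particular $w_c\le\eta$.

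Sample each $c\in A$ independently with probability $w_c/(2\eta)$. An incidence $(c,j)$ is *clean* if $c$ is sampled and $Q_{cj}$ reaches no other sampled commuter. By the union bound, $Q_{cj}$ reaches another sampled commuter with probability at most $1/2$. This event is independent of whether $c$ is sampled, so

$$\Pr[(c,j)\text{ is clean}]\ge \frac{w_c}{4\eta}.$$

We claim that the bipartite graph formed by the clean incidences is a minor of $G$. For each $j$ and each $c$ occurring in a clean incidence, define branch sets as follows.

- $X_j$ is the union of the sets $Q_{cj}\setminus\{z_{cj}\}$ over the clean incidences $(c,j)$.
- $Y_c$ is the union of one shortest walking path from $x_c$ to $z_{cj}$ for each clean incidence $(c,j)$.

Each $X_j$ is connected through $a_j$ and lies in $Z_j$, so these sets are pairwise disjoint by Lemma 1. By cleanliness and the choice of $z_{cj}$, the set $X_j$ avoids the ball of every sampled commuter. Each $Y_c$ is connected and lies in $B_c$, so it is disjoint from every $X_j$.

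Suppose that $v\in Y_c\cap Y_{c'}$ with $c\ne c'$. Then $v$ lies on a shortest path from $x_c$ to some $z_{cj}$ and on a shortest path from $x_{c'}$ to some $z_{c'j'}$, where both incidences are clean. By symmetry, assume $d(v,z_{cj})\le d(v,z_{c'j'})$. Then

$$d(x_{c'},z_{cj})\le d(x_{c'},v)+d(v,z_{c'j'})=d(x_{c'},z_{c'j'})\le r_{c'} .$$

So $Q_{cj}$ reaches $c'$, contradicting the cleanliness of $(c,j)$. All branch sets are therefore disjoint. For each clean incidence, the last edge of $Q_{cj}$ joins $X_j$ to $Y_c$. This proves the claim.

By Fact 1, the number of clean incidences is at most $\gamma$ times the sum of $m$ and the number of sampled commuters. Taking expectations gives

$$\frac1{4\eta}\sum_j y_j\le\gamma\Bigl(m+\frac{w(A)}{2\eta}\Bigr),$$

as required. ∎

We next divide the graph among the lenses of a chain. Let $Z$ be their union. Every vertex outside $Z$ points to the next vertex on a shortest walking path to $Z$, with ties broken by a fixed rule. Since lengths are positive, following the pointers leads to $Z$. The *cell* $V_j$ consists of $Z_j$ and the vertices led to $Z_j$. The cells partition $V$, each is connected by Lemma 1, and

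$$d(v,Z_j)=d(v,Z)\qquad\text{for all }v\in V_j .$$

**Lemma 3.** *Let $J$ be a chain of $m$ pairs. There is a set $R\subseteq J$ with $|R|\le4h^{3/2}\sqrt m$, and a partition of $J\setminus R$ into parts of size at most $m/4$, with the following property. If a commuter $c$ is reached by $Z_j$ and by no lens of $R$, then $x_c$ lies in the cell of a pair in the same part as pair $j$.*

*Proof.* Contract each cell to one vertex. The resulting graph $H$ has no $K_h$ minor. Apply Fact 2 to $H$, and then to each remaining component with more than $m/4$ vertices. There are at most three such components. In total we delete a set $R$ of at most $4h^{3/2}\sqrt m$ vertices, and each component of $H-R$ has at most $m/4$ vertices. These components are the parts.

Let $p\in Z_j\cap B_c$ and take a shortest walking path from $x_c$ to $p$. If it passes through a vertex $v\in V_i$, then

$$d(x_c,Z_i)\le d(x_c,v)+d(v,Z_i)\le d(x_c,v)+d(v,p)\le r_c .$$

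Thus $Z_i$ reaches $c$, so pair $i$ is not in $R$. The cells met by the path form a walk in $H-R$ from the cell of $x_c$ to $V_j$. ∎

## 4 Finding a near-optimal central shortest path

A *routing* of a chain $I$ consists of one directed $a$–$b$ path for each pair $(a,b)$ of $I$. We also regard it as the union of the vertex sets of these paths.

A *subproblem* is a triple $(I,S,T)$, where $I$ is a chain and $T\subseteq S\subseteq\mathcal C$. The set $T$ records commuters already reached by earlier decisions. A routing $X$ of $I$ *counts* a commuter $c\in S$ if

$$x_c\notin X,\quad\text{and either } c\in T\text{ or }X\text{ reaches }c .$$

The *value* of $X$ is the total weight it counts. Problem (3) is the subproblem with the single pair $(s,t)$, with $S=\mathcal C$ and $T=\emptyset$.

A *refinement* of $I$ replaces each pair $(a,b)$ by pairs $(v_0,v_1),\dots,(v_{q-1},v_q)$, where $a=v_0\prec\dots\prec v_q=b$ and $q\geq1$. Since $D$ is acyclic, any routing of a refinement concatenates to a routing of $I$.

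Fix a positive integer $M$. A *plan* for $I$ is a refinement with at most $8M$ pairs, in which some pairs are declared *fixed* and the others are partitioned into nonempty *groups* of at most $M$ pairs. A plan may have no groups. The algorithm tries every plan, and gives each commuter to the group with the nearest lens.

---

**Algorithm 1** $\mathrm{Route}(I,S,T,i)$

**Input:** A subproblem $(I,S,T)$ with at most $M$ pairs, and an integer $i\ge0$.

**Output:** A routing of $I$.

1. If $i=0$, return the paths $Q(a,b)$ for $(a,b)\in I$.
2. For every plan for $I$:
   1. Let $F$ consist of the ends of all pairs of the plan, together with the vertices of $Q(a,b)$ for all fixed pairs $(a,b)$.
   2. If there are groups, compute the cells of the chain formed by all pairs that are not fixed.
   3. For every group $J_g$, set
      - $S_g\gets\{c\in S: x_c\notin F\text{ and }x_c\text{ lies in a cell of }J_g\}$,
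      - $T_g\gets\{c\in S_g: c\in T\text{ or }F\text{ reaches }c\}$,
      - $X_g\gets\mathrm{Route}(J_g,S_g,T_g,i-1)$.
   4. Record the candidate $X=F\cup\bigcup_gX_g$.
3. Return a candidate of largest value in $(I,S,T)$.

---

**Lemma 4.** *For every plan, the value of its candidate $X$ in $(I,S,T)$ is at least the sum of the values of the routings $X_g$ in the subproblems $(J_g,S_g,T_g)$.*

*Proof.* Suppose that $X_g$ counts $c\in S_g$. Then $x_c\notin F\cup X_g$. For $g'\ne g$, the set $X_{g'}\setminus F$ lies in the lenses of $J_{g'}$, which are disjoint from the cells of $J_g$. Hence $x_c\notin X$. Moreover, $c\in T$, or $c$ is reached by $F$ or by $X_g$. So $X$ counts $c$. The sets $S_g$ are disjoint, so no commuter is counted twice. ∎

The main step is to show that some plan loses little. Put

$$\beta=68\gamma+8h^{3/2},\qquad \delta=\frac{\beta}{\varepsilon^{1/2}M^{1/4}} .$$

**Lemma 5.** *Let $(I,S,T)$ be a subproblem with at most $M$ pairs, and let $i\delta\le1$. Let $X^\star$ be a routing of $I$ whose paths have at most $2^i$ arcs each, and let $U$ be any set of commuters counted by $X^\star$. Then $\mathrm{Route}(I,S,T,i)$ returns a routing of value at least*

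$$(1-i\delta)\,w(U)-\varepsilon\,w(U\setminus T).$$

*Proof.* We use induction on $i$. If $i=0$, every path of $X^\star$ is a single arc, and the algorithm returns $X^\star$.

Let $i\ge1$ and $W=w(U)$. We may assume $W>0$. For each $c\in U\setminus T$, choose a *stop* $p_c\in X^\star\cap B_c$. Define the *load* of a pair $a\prec b$ to be

$$w(\{c\in U:x_c\in Z(a,b)\})+w(\{c\in U\setminus T:p_c\in Z(a,b)\}).$$

By Lemma 1, the loads in any chain sum to at most $2W$. We construct a plan in four steps and then evaluate it.

*Step 1: cut the routing.* Cut each path of $X^\star$ that has at least two arcs at a middle vertex. This gives at most $2M$ paths, each with at most $2^{i-1}$ arcs.

Scan each of these paths from its first vertex $a$. Find the first later vertex $b$ for which $(a,b)$ has load greater than $2W/M$. Cut at $b$ and at its predecessor, and resume the scan with $b$ in place of $a$. If there is no such $b$, leave the rest of the path uncut. The pairs $(a,b)$ found in the scans have disjoint lenses, so there are fewer than $M$ of them.

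We obtain at most $4M$ *segments*, whose end pairs refine $I$. Each segment is a single arc or has load at most $2W/M$. Fix the single arcs, which leaves them unchanged by the choice of $Q$. Call the other segments *free*.

From now on, $F$ denotes the set defined in Algorithm 1 for the pairs constructed so far. It only grows. A commuter is *waiting* if it belongs to $U\setminus T$ and is not reached by $F$.

*Step 2: make profitable reroutings.* Let $\eta=2W/(\varepsilon M)$. Suppose that for some free segment $(a,b)$ and some $z\in Z(a,b)$, the path $Q(a,z)$ reaches waiting commuters of weight greater than $\eta$. Then $z\ne a$, because $a\in F$. Replace $(a,b)$ by the two fixed pairs $(a,z)$ and $(z,b)$. Repeat while possible. At the end there are at most $8M$ pairs.

Let $W_1$ be the weight of the commuters in $U\setminus T$ that are reached by $F$ once the whole plan has been constructed. Each replacement reduces the waiting weight by more than $\eta$, so there are at most $W_1/\eta$ replacements. The replaced segments therefore have total load at most

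$$\frac{W_1}{\eta}\cdot\frac{2W}{M}=\varepsilon W_1. \tag{4}$$

*Step 3: give up crowded lenses.* Let $A$ be the set of waiting commuters at the end of Step 2. For each free segment $j$, let $y_j$ be the weight of the commuters of $A$ reached by its lens. If any free segments remain, they satisfy both conditions of Lemma 2. Hence

$$\sum_j y_j\le\gamma(2W+16\eta M)\le\frac{34\gamma W}{\varepsilon}.$$

Let $\theta=W/(\varepsilon^{1/2}M^{3/4})$, and fix every free segment with $y_j>\theta$. These segments have total load at most

$$\frac{34\gamma W}{\varepsilon\theta}\cdot\frac{2W}{M}=\frac{68\gamma W}{\varepsilon^{1/2}M^{1/4}}. \tag{5}$$

*Step 4: form the groups.* Let $J$ consist of the segments that are still free. If $J$ is empty, put $R=\emptyset$. Otherwise apply Lemma 3 to $J$. Take its parts as groups, and make each member of $R$ a group by itself. Since $|J|\le4M$, every group has at most $M$ pairs. The commuters of $A$ reached by a lens of $R$ weigh at most

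$$|R|\,\theta\le8h^{3/2}\sqrt M\,\theta=\frac{8h^{3/2}W}{\varepsilon^{1/2}M^{1/4}}. \tag{6}$$

This completes the plan.

*Evaluating the plan.* Call a segment *abandoned* if it was replaced in Step 2 or fixed in Step 3. Obtain $U'$ from $U$ by deleting

- every commuter whose home or stop lies in the lens of an abandoned segment, and
- every commuter of $A$ reached by a lens of $R$.

By (4), (5) and (6),

$$w(U')\ge W-\delta W-\varepsilon W_1. \tag{7}$$

Every $c\in U'$ has the following two properties.

(a) *The home $x_c$ is not in $F$.* Every vertex of $F$ lies on $X^\star$ or in the lens of an abandoned segment. The home is not on $X^\star$ because $X^\star$ counts $c$, and it is not in such a lens because $c\in U'$.

(b) *If $c\notin T$ and $F$ does not reach $c$, then $p_c$ lies on a segment of some group, and $x_c$ lies in a cell of the same group.* Since $p_c\notin F$, it is an interior vertex of a segment $j$, and so $p_c\in Z_j$. This segment is neither a single arc nor abandoned, so it belongs to $J$. Also $c\in A$, so no lens of $R$ reaches $c$. Lemma 3 gives the assertion.

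If $J$ is empty, (a) and (b) show that the candidate $X=F$ counts all of $U'$. The lemma then follows from (7), since $W_1\le w(U\setminus T)$.

Otherwise, let $X_g^\star$ consist of the segments of $X^\star$ in group $g$, and let $U_g=U'\cap S_g$. By (a), the sets $U_g$ partition $U'$. No commuter of $U_g$ has its home on $X_g^\star$, and by (b) each is in $T_g$ or is reached by $X^\star_g$. So $X_g^\star$ counts all of $U_g$ in $(J_g,S_g,T_g)$. The commuters of $U_g\setminus T_g$ belong to $U\setminus T$ and are not reached by $F$, so

$$\sum_g w(U_g\setminus T_g)\le w(U\setminus T)-W_1 .$$

The paths of $X_g^\star$ have at most $2^{i-1}$ arcs. By the induction hypothesis and Lemma 4, the candidate has value at least

$$\bigl(1-(i-1)\delta\bigr)w(U')-\varepsilon\bigl(w(U\setminus T)-W_1\bigr).$$

The coefficient of $w(U')$ lies in $[0,1]$. By (7), the first term is therefore at least $(1-i\delta)W-\varepsilon W_1$. The two terms involving $W_1$ cancel, leaving the claimed bound. ∎

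**Theorem 1.** *On a $K_h$-minor-free graph, a solution of Problem (3) with at least $1-\varepsilon$ times the optimal value can be found deterministically in time*

$$n^{O(h^6\varepsilon^{-6}\log^5n)}$$

*times a polynomial in the input size. The same holds for Problems (1) and (2), with $k$ part of the input, arbitrary positive edge weights and arbitrary nonnegative vertex populations.*

*Proof.* Put $L=\lceil\log n\rceil$ and

$$M=\left\lceil(\beta L)^4\varepsilon^{-6}\right\rceil. \tag{8}$$

Then $L\delta\le\varepsilon$. Since $\beta=O(h^{3/2})$, we have $M=O(h^6\varepsilon^{-6}L^4)$.

Run Algorithm 1 on the pair $(s,t)$ with $S=\mathcal C$, $T=\emptyset$ and $i=L$. Apply Lemma 5 with an optimal path as $X^\star$ and the commuters it serves as $U$. The output has at least $1-2\varepsilon$ times the optimal value.

A chain has at most $n$ pairs. A plan is thus specified by at most $8M$ pairs of vertices, each carrying one of at most $n+1$ labels. There are $n^{O(M)}$ plans, and each leads to at most $n$ recursive calls. The recursion has depth $L$, so there are $n^{O(ML)}$ calls, with polynomial work per plan.

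Replacing $\varepsilon$ by $\varepsilon/2$ proves the statement for Problem (3). The reductions of Section 2 give the rest. ∎

**Remark 1.** Theorem 1 also covers demand that declines with walking distance. Suppose that vertex $v$ contributes $f_v(d(v,P))$, where $f_v$ is nonnegative and nonincreasing. There are at most $n$ possible distances from $v$, so this contribution is represented exactly by at most $n$ commuters with home $v$ in the closed model.

## 5 The case of unweighted graphs

With unit lengths, a commuter interacts only with a part of the route of length $O(k)$. The shifting technique of Baker (1994) then reduces the depth of the recursion.

**Theorem 2.** *On an unweighted $K_h$-minor-free graph, Problems (1) and (2) with $k\ge1$ can be approximated within a factor $1-\varepsilon$, deterministically, in time*

$$n^{O(h^6\varepsilon^{-6}\log^5(2k/\varepsilon))}.$$

*Proof.* It suffices to treat Problem (3) with unit walking lengths, all reaches at most $k$, and $D$ the digraph of shortest paths from $s$. The closed version only changes $k$ to $k+1$.

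Let $\ell=d(s,t)$ and $\Lambda=\lceil k/\varepsilon\rceil$. For an offset $\rho\in\{0,\dots,\Lambda-1\}$, let

$$0=\ell_0<\ell_1<\dots<\ell_m=\ell$$

consist of $0$, $\ell$, and the integers between them that are congruent to $\rho$ modulo $\Lambda$. The $j$th *window* is $[\ell_{j-1},\ell_j)$ for $j<m$, and $[\ell_{m-1},\infty)$ for $j=m$. Let $S_j$ be the set of commuters $c$ with $d(s,x_c)$ in window $j$.

Put $L=\lceil\log\Lambda\rceil$ and define $M$ by (8). For each $j$ and each pair $a\prec b$ with $d(s,a)=\ell_{j-1}$ and $d(s,b)=\ell_j$, run Algorithm 1 on $(a,b)$ with $S=S_j$, $T=\emptyset$ and $i=L$. A longest-path computation selects consecutive pairs from $s$ to $t$ with maximum total value. Concatenate their routings, and return the best path over all offsets.

The concatenated path has one vertex at each distance $0,\dots,\ell$ from $s$. If the home of $c\in S_j$ lies on this path, it therefore lies on the $j$th piece. So every commuter counted by a piece is served by the whole path.

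Now let $P^\star$ be optimal, and choose $p_c\in P^\star\cap B_c$ for each commuter it serves. Since $|d(s,x_c)-d(s,p_c)|\le k$, at most $k$ offsets put these two distances in different windows. For some offset, the commuters whose two distances share a window carry at least a fraction $1-k/\Lambda\ge1-\varepsilon$ of the optimal weight. Each of them is counted by the corresponding piece of $P^\star$.

Every piece has at most $\Lambda\le2^L$ arcs. By Lemma 5, the path returned has at least $(1-2\varepsilon)(1-\varepsilon)\ge1-3\varepsilon$ times the optimal value, provided $\varepsilon\le1/2$. There are $O(\Lambda n^2)$ top-level calls, each taking time $n^{O(ML)}$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

## 6 The case of general graphs

We now show that the excluded minor is needed. We reduce from the following problem.

> **Maximum Labeled Path**
>
> INSTANCE: An acyclic digraph with a label on each vertex.
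>
> GOAL: Find a directed path with as many distinct labels as possible.

Approximating this problem within any constant factor is NP-hard (Couëtoux, Nakache and Vaxès, 2017).

**Theorem 3.** *On general unweighted graphs, with $k$ part of the input, it is NP-hard to approximate Problem (1) or Problem (2) within any constant factor.*

*Proof.* Take an instance $D_0$ with $N$ vertices and optimal value $\lambda^\star$.

Construct a *core* with vertices $(u,i)$, for $u\in V(D_0)$ and $1\le i\le N$, and give $(u,i)$ the label of $u$. Make each layer $i$ a clique. Join $(u,i)$ to $(v,i+1)$ whenever $u=v$ or $(u,v)$ is an arc of $D_0$. Call a core path *monotone* if each step increases the layer by one. After repetitions are removed, a monotone path gives a directed path of $D_0$ with the same labels. Every directed path of $D_0$ arises in this way.

Let $k=N+2$. For each label add a *hub*, and join it to every core vertex with that label by a new path of length $k-1$. Let $\mu$ be the number of vertices constructed so far, and attach $\mu$ leaves to each hub. Call the resulting graph $G$.

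Deleting the core leaves one component for each label. Outside its own component, a leaf is within distance $k$ of exactly the core vertices with its label.

Core vertices in layers $i$ and $j$ are at distance at most $|i-j|+1\le N$. A path that leaves the core and returns must pass through a hub, so it has length at least $2(N+1)$. This has two consequences.

First, monotone paths are shortest paths of $G$. The optimal values of Problems (1) and (2) are therefore at least $\mu\lambda^\star$.

Second, the core vertices of any shortest path $P$ form a subpath, possibly empty. If its ends are in layers $i\le j$, it has at most $j-i+1$ edges. Traversed from layer $i$, it thus has no backward edge and at most one edge inside a layer. So its vertices are covered by two monotone paths.

Let $\lambda$ be the larger number of labels on these two paths. If $P$ avoids the core, take a one-vertex path instead and put $\lambda=1$. Outside the core, $P$ meets the components of at most two labels. It therefore reaches the leaves of at most $2\lambda+2$ hubs, and

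$$C_k(P)\le C_k[P]\le\mu(2\lambda+2)+\mu\le5\mu\lambda .$$

If $P$ attains a fraction $\alpha$ of the optimum of either problem, we obtain a directed path of $D_0$ with $\lambda\ge\alpha\lambda^\star/5$ labels. The reduction takes polynomial time. ∎

A minor-closed class either excludes some $K_h$ or contains every graph. Theorems 1 and 3 therefore give a dichotomy.

**Corollary 1.** *Assume that NP does not have deterministic quasi-polynomial-time algorithms. Then Problem (1), with $k$ part of the input, has a deterministic quasi-polynomial-time approximation scheme on a minor-closed class if and only if the class does not contain all graphs. The same holds for Problem (2).*

## 7 Connection to the closeness-central shortest path

In this section $G$ is an arbitrary connected unweighted graph. The closeness-central shortest path problem is

$$\min\Bigl\{\max_{v\in V}d(v,P):P\in\mathcal{SP}(G)\Bigr\}. \tag{9}$$

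The hardness in Theorem 3 disappears if the reach may be slightly enlarged. The exact algorithms of Dragan and Leitert (2017) and Phosavanh and Matsypura (2026) remember $\Theta(k)$ consecutive vertices of a path. We apply the same principle to an evenly spaced subset of the path, of which only $O(1/\varepsilon)$ vertices need to be remembered.

**Theorem 4.** *Let $G$ be unweighted, let $k\ge0$ be an integer, and let $k'=k+\lfloor\varepsilon k\rfloor$. In time $n^{2/\varepsilon+O(1)}$ one can find a shortest path $P$ with*

$$C_{k'}[P]\ge\max\{C_k[P']:P'\in\mathcal{SP}(G)\}.$$

*Proof.* Put $\sigma=\lfloor\varepsilon k\rfloor$ and $\Delta=2\sigma+1$, so that $\Delta>\varepsilon k$. Fix vertices $s,t$, possibly equal, and let $\ell=d(s,t)$. Put $m=\lceil\ell/\Delta\rceil$ and $\ell_j=\min\{j\Delta,\ell\}$ for $0\le j\le m$.

A *skeleton* is a sequence $X=(v_0,\dots,v_m)$ from $s$ to $t$ with

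$$d(s,v_j)=\ell_j,\qquad d(v_{j-1},v_j)=\ell_j-\ell_{j-1}\qquad(1\le j\le m).$$

Joining consecutive members by shortest paths gives a shortest $s$–$t$ path containing $X$. Conversely, the vertices of a shortest $s$–$t$ path $P'$ at distances $\ell_0,\dots,\ell_m$ from $s$ form a skeleton $X$. Every vertex of $P'$ is within distance $\sigma$ of $X$, so $\mathcal N_k[P']\subseteq\mathcal N_{k'}[X]$. It therefore suffices to maximise $|\mathcal N_{k'}[X]|$ over skeletons.

Suppose that a vertex is within distance $k'$ of both $v_i$ and $v_j$, where $i<j$. Then

$$(j-i-1)\Delta<\ell_j-\ell_i\le2k+2\sigma .$$

It follows that $j-i<2+2/\varepsilon$, so $j-i\le q$, where $q=\lceil2/\varepsilon\rceil+1$.

Thus the number of vertices within distance $k'$ of $v_j$, but not of any earlier member, depends only on $v_j$ and its at most $q$ immediate predecessors. These numbers sum to $|\mathcal N_{k'}[X]|$. Dynamic programming over the last $q$ members finds an optimal skeleton in time $n^{q+O(1)}$. We repeat this for all $s,t$ and keep the best. ∎

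**Corollary 2.** *On unweighted graphs, Problem (9) has a $(1+\varepsilon)$-approximation in time $n^{2/\varepsilon+O(1)}$.*

*Proof.* Apply Theorem 4 for $k=0,1,2,\dots$ until the path returned satisfies $C_{k'}[P]=n$. If the optimum of Problem (9) is $k^\star$, this happens for some $k\le k^\star$. Every vertex is then within distance $k'\le(1+\varepsilon)k^\star$ of $P$. ∎

**Remark 2.** The exponent in Corollary 2 must depend on $\varepsilon$ unless $\mathrm{FPT}=\mathrm{W}[2]$. A scheme running in time $f(\varepsilon)n^{O(1)}$, with $f$ computable, could be used with $\varepsilon=1/(k+1)$ to decide whether $k^\star\le k$. That problem is W[2]-hard with parameter $k$ (Dragan and Leitert, 2017).

## 8 Conclusion

When the reach is part of the input, the approximability of the $k$-step-central shortest path depends on the network. On general graphs, every constant factor is NP-hard. On graphs excluding a fixed minor, coverage arbitrarily close to the optimum can be obtained in quasi-polynomial time, with exact reach, exactly shortest routes, and general populations and lengths. The closeness-central version is easier to approximate, since it has a polynomial-time scheme on all unweighted graphs.

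The exponents in Theorems 1 and 2 are large. These theorems establish what can be approximated and do not provide a practical implementation. We have not obtained a polynomial-time approximation scheme with exact, unrestricted reach. Whether one exists for planar graphs is the main question left open.
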